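# On the number of trend regressors needed to remove a spurious regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks how many nonrandom regressors, of any shape, must be added to a regression between two independent trending series before the conventional *t*-test has the correct asymptotic size. If both errors are AR(1) with the same known nonzero root, as for two random walks, half of the sample is necessary and sufficient for OLS. We find the smallest limiting rejection rate for every smaller share. If the root is only known to be one of $r$ nonzero values, the largest share of degrees of freedom that can be kept is $\arccos(1/3)/\pi$ for $r=2$ and is asymptotic to $2/r$ for large $r$. If one error is a stationary AR(1) process with unknown root and the other is a random walk, the number of regressors must grow, but it may grow arbitrarily slowly. Finally, two-step AR(1) feasible GLS needs at least half of the sample under unknown MA(1) errors, and all but a vanishing share under unknown ARMA(1,1) errors. The lower bounds hold with Gaussian innovations. The constructions need only iid innovations with finite variance.

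## I. Introduction

Since Granger and Newbold (1974) and Phillips (1986), it has been understood that regressions between independent trending series produce large *t*-statistics. One remedy treats the trend as an omitted variable and puts it in the regression (García-Belmonte and Ventosa-Santaulària, 2011). Another corrects for autocorrelation (McCallum, 2010). Wu, You and Zou (2016) combine the two. They include a trend and known breaks as regressors, and they use feasible generalized least squares (FGLS) when the error is a first-order autoregression.

It is natural to hope that more regressors would extend this approach. Phillips (1998) shows that a stochastic trend is approximated arbitrarily well by a slowly growing number of deterministic functions. In spatial data, Conley and Kelly (2024) add basis functions as controls, together with robust standard errors. We are not aware of a result on what the best possible choice of regressors can achieve.

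This paper gives such results for $K$ nonrandom regressors, $T$ observations and conventional standard errors. For two random walks, $K/T\to1/2$ is enough for OLS and no smaller share is. With $K/T\to0.1$ and Gaussian innovations, a nominal 5% test rejects at least 21% of the time in the limit, whatever the regressors. If the common root has two possible nonzero values, the required share rises to $1-\arccos(1/3)/\pi\approx0.608$. If the root ranges over an interval, the share is one. Regressions between a stationary AR(1) series and a random walk are different, since any $K\to\infty$ will do. We also show that the AR(1) assumption behind the FGLS method of Wu, You and Zou cannot be relaxed to ARMA(1,1) by adding regressors, unless $K/T\to1$.

The proofs study subspaces on which several covariance matrices are nearly multiples of the identity. For one matrix, the role of half the dimension is classical (Fan and Pall, 1957). For several, the exact version of the problem is the joint higher-rank numerical range of quantum error correction; see Li and Poon (2008). Knill, Laflamme and Viola (2000) construct such subspaces by grouping orthogonal vectors with Tverberg's theorem. For $r$ commuting matrices, their method keeps a share $1/(r+1)$ of the dimension. We use their grouping idea, but obtain the groups from random quadrature rules. For AR(1) and moving-average covariances this asymptotically doubles the share, and we prove that the factor two is optimal. For two matrices and complex subspaces, Li and Sze (2008) describe the range by half-planes. Our two-root result gives the explicit optimum and a real construction.

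Section II sets out the data-generating processes (DGPs) and regressions. Section III states the results, Section IV gives an example, and Section V concludes. Appendix A contains the proofs, and Appendix B constructs the quadrature rules.

## II. DGPs and specifications

We observe $y=\mu_y+u_y$ and $x=\mu_x+u_x$ in $\mathbb R^T$. The vectors $\mu_y,\mu_x$ lie in a known space $\mathcal D_T$ of dimension at most a constant $k_0$. This covers intercepts, trends, drifts and finitely many breaks at known dates.

The errors are driven by two independent iid sequences with mean zero and finite variance, normalized to one. In Cases 1–3 of TABLE 1,

$$u_{yt}=\phi_yu_{y,t-1}+\varepsilon_{yt},\qquad u_{xt}=\phi_xu_{x,t-1}+\varepsilon_{xt}.$$

Such an error is stationary if $|\phi|<1$ and starts at zero if $\phi=1$. Its covariance matrix is $\Sigma_\phi$, and we put $f_\phi(\lambda)=(1+\phi^2-2\phi\cos\lambda)^{-1}$. TS stands for trend stationary.

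TABLE 1
*The DGPs*

| Case | Series | Errors |
|---|---|---|
| 1 | Roots from a common set | $\phi_y,\phi_x\in\Phi\subset(-1,1]$ |
| 2 | TS-I(1) | $-1<\phi_y<1$, $\phi_x=1$ |
| 3 | I(1)-TS | $\phi_y=1$, $-1<\phi_x<1$ |
| 4 | TS-TS | Stationary, invertible MA($q$) or ARMA(1,1) |

A *design* is a sequence of nonrandom $T\times K$ matrices $Z$ of full column rank whose span contains $\mathcal D_T$. Let $m=T-K\ge2$. The *residual space* is the orthogonal complement of the span of $Z$. Let $Q$ be a $T\times m$ orthonormal basis of it, and let $M=QQ'$.

TABLE 2
*The regressions*

| No. | Specification | Estimator |
|---|---|---|
| 1 | $y=Z\beta+\gamma x+u$ | OLS |
| 2 | $y=Z\beta+\gamma x+u$ | GLS with covariance proportional to $\Sigma_{\hat\rho}$ |

In Regression 2, $\hat\rho=\sum\hat u_t\hat u_{t-1}/\sum\hat u_t^2$ is computed from the residuals of Regression 1. Throughout, $t$ is the conventional *t*-statistic for $\gamma=0$, from Regression 1 unless stated otherwise. Thus

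$$t=\frac{\sqrt{m-1}\,R}{\sqrt{1-R^2}},\tag{1}$$

where $R$ is the cosine of the angle between $Q'y$ and $Q'x$. We set $t=0$ if this is undefined. With $C_y,C_x$ the covariance matrices of these two vectors, define

$$v=\frac{m\operatorname{tr}(C_xC_y)}{\operatorname{tr}C_x\operatorname{tr}C_y}.$$

This is the familiar variance inflation of a correlation between dependent samples (Dutilleul, 1993). If $C_x=C_y$, then $v\ge1$.

Let $N$ be standard normal and fix a critical value $z>0$. A design *controls size* for a DGP if $\limsup P(|t|>z)\le P(|N|>z)$. It is *valid* if $t\Rightarrow N(0,1)$.

## III. Removing a spurious regression: lower bounds and constructions

**Regression between series with roots from a common set**

*Case 1A (one known root)*

For $0\le\kappa<1/2$, define

$$I_k=\frac1\pi\int_{\pi\kappa}^{\pi(1-\kappa)}f_\phi(\lambda)^k\,d\lambda,\qquad V_\phi(\kappa)=\frac{1-\kappa}{\kappa+I_1^2/I_2},$$

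with the conventions $V_1(0)=\infty$ and $V_\phi(1/2)=1$.

*Proposition 1.* Suppose $\phi_y=\phi_x=\phi\in(-1,1]$ and $\phi\ne0$.

(a) With Gaussian innovations, every design with $K/T\to\kappa\in[0,1/2]$ satisfies

$$\liminf P(|t|>z)\ge P\big(V_\phi(\kappa)^{1/2}|N|>z\big).$$

(b) For every $\kappa\in(0,1/2]$, some design with $K/T\to\kappa$ gives $t\Rightarrow N(0,V_\phi(\kappa))$.

*Proof.* See Appendix A.

By the Cauchy–Schwarz inequality, $V_\phi(\kappa)>1$ for $\kappa<1/2$. Half of the sample is therefore necessary and sufficient. For two random walks, integration gives

$$V_1(\kappa)=(1-\kappa)\Big/\left\{\kappa+\frac{6\cot\pi\kappa}{\pi(3+2\cot^2\pi\kappa)}\right\},\tag{2}$$

which is asymptotic to $1/(4\kappa)$ as $\kappa\to0$.

*Case 1B (an unknown root)*

Define

$$\delta_1=\frac12,\qquad \delta_2=\frac{\arccos(1/3)}\pi,\qquad \delta_r=\frac1{\lceil r/2\rceil+1}\quad(r\ge3).$$

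*Proposition 2.* There are constants $d_r\ge1/(r+1)$, with $d_1=\delta_1$, $d_2=\delta_2$ and $rd_r\to2$, such that the following holds for every set $\Phi\subset(-1,1]$ of $r$ nonzero roots.

(a) If a design controls size under Gaussian innovations whenever $\phi_y=\phi_x\in\Phi$, then $\limsup m/T\le\delta_r$.

(b) Some design with $\liminf m/T\ge d_r$ is valid for all $\phi_y,\phi_x\in\Phi\cup\{0\}$.

Consequently, size control over an infinite set of roots requires $m/T\to0$. Conversely, any sequence $m\to\infty$ with $m/T\to0$ is attained by a design that is valid for all roots in $(-1,1]$.

*Proof.* See Appendix A.

The bounds coincide for $r=1,2$, and their ratio tends to one as $r\to\infty$. They do not depend on where the roots are. In particular, two fixed roots cost the same share of the sample however close they are to each other.

**Regression between a trend stationary process and an integrated process**

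*Cases 2 and 3 (TS-I(1) and I(1)-TS)*

The statistic (1) is symmetric in $x$ and $y$, so these cases have the same null behavior.

*Proposition 3.* Suppose one root is 1 and the other is $\phi\in(-1,1)$.

(a) For every integer $k$ and every $\epsilon>0$, there is a $\phi\in(0,1)$ such that all designs with $K\le k$ have $\liminf P(|t|>z)\ge1-\epsilon$ under Gaussian innovations.

(b) For any $\bar K_T\to\infty$, some design with $K\le\bar K_T$ for all large $T$ is valid for every $\phi\in(-1,1)$. In Case 2, this test rejects with probability tending to one when $y$ is replaced by $y+\gamma_Tx$ and $T|\gamma_T|/K^{1/4}\to\infty$.

*Proof.* See Appendix A.

The regressors in (b) are not smooth trends. They leave the residual of the random walk dominated by one fixed direction that resembles white noise. In that direction the OLS standard error is correct for every stationary root.

**FGLS beyond first-order autoregressive errors**

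*Case 4 (moving-average components)*

*Proposition 4.* In (a) and (b), let the two errors be Gaussian with the same spectral density. Both statements hold for Regression 1 and for Regression 2.

(a) If a design controls size for all invertible moving averages of order at most $q$, then $\limsup m/T\le\delta_q$.

(b) If a design controls size for all stationary and invertible ARMA(1,1) errors, then $m/T\to0$.

(c) Some design with $\liminf m/T\ge d_q$ makes Regression 1 valid for every pair of invertible moving averages of order at most $q$.

*Proof.* See Appendix A.

*Remark 1.* The textbook way to remove MA($q$) dependence keeps every $(q+1)$th observation, a share $1/(q+1)$. For large $q$, part (c) keeps about twice as many degrees of freedom without knowing the coefficients. Part (a) shows that this factor cannot be improved, even with an AR(1) correction.

## IV. An example

Take two Gaussian random walks with drift and $T=2n$. Include an intercept, a linear trend, and a level-shift dummy at every second date, so that $K=n+1$. Regression 1 then reduces to a regression of $y_{2j}-y_{2j-1}$ on $x_{2j}-x_{2j-1}$ and a constant. These differences are iid normal, so $t$ has exactly Student's distribution with $n-2$ degrees of freedom. Ordinary break dummies therefore attain the threshold $1/2$.

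The 46 annual observations of Yule (1926) would require 24 such regressors. Inequality (A2) below shows that no design with fewer than 23 has $v=1$, because the eigenvalues of $\Sigma_1$ are distinct.

TABLE 3 evaluates (2). It also reports the Karhunen–Loève design, which uses the leading eigenvectors of $\Sigma_1$. By Lemma 1 below, that design has limiting variance $(1-\kappa)(\pi/2)(c/3+1/c)$, where $c=\cot(\pi\kappa/2)$. The regressors that best approximate the stochastic trend are thus not the best ones for testing.

TABLE 3
*Limiting rejection rates of a nominal 5% test for two random walks*

| $K/T$ | 0.01 | 0.05 | 0.1 | 0.2 | 0.3 | 0.4 | 0.5 |
|---|---|---|---|---|---|---|---|
| Best design | 0.694 | 0.374 | 0.210 | 0.093 | 0.060 | 0.051 | 0.050 |
| Karhunen–Loève | 0.733 | 0.440 | 0.273 | 0.132 | 0.083 | 0.064 | 0.055 |

## V. Conclusion

When two series share a nonzero autoregressive root, nonrandom regressors can make OLS valid only by using half of the sample or more. When the root ranges over an interval, they must use almost all of it. The FGLS step of Wu, You and Zou is therefore essential to their method, and a further share of regressors below one cannot protect it against ARMA(1,1) errors.

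Our results concern conventional standard errors, regressors fixed in advance, and limits at fixed parameter values. They do not cover robust standard errors or regressors selected from the data. For each fixed $r\ge3$, the optimal share is only located between $d_r$ and $\delta_r$.

## Appendix A: Proofs

Let $A$ be the $T\times T$ matrix with $1/2$ on the two diagonals next to the main one and zeros elsewhere. Its orthonormal eigenvectors $e_j$ have eigenvalues $\cos\lambda_j$, where $\lambda_j=\pi j/(T+1)$. For a function $g$ on $(0,\pi)$, put $[g]=\sum_jg(\lambda_j)e_je_j'$.

The matrix $\Sigma_\phi^{-1}$ is obtained from $[1/f_\phi]=(1+\phi^2)I-2\phi A$ by lowering at most two diagonal entries. Hence

$$\Sigma_\phi-[f_\phi]\ \text{ is positive semidefinite, of rank at most two.}\tag{A1}$$

For an MA($q$) error with spectral density $f$, normalized like $f_\phi$, the covariance matrix differs from $[f]$ only in the first and last $q$ rows and columns. In all stationary cases its eigenvalues lie in $[\min f,\max f]$. Write $C_\phi=Q'\Sigma_\phi Q$, and let $\mathcal P_r$ be the real polynomials of degree at most $r$.

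**Lemma 1.** Let $a,b$ be independent iid sequences with mean zero and variance one. Let $G_y,G_x$ have $m$ rows, and put $C_y=G_yG_y'$ and $C_x=G_xG_x'$. Define $t$ by (1) from $G_ya$ and $G_xb$. If $m\to\infty$ and the eigenvalues of $C_y,C_x$ stay in a compact subset of $(0,\infty)$, then $t/\sqrt v\Rightarrow N(0,1)$.

*Proof.* Split each innovation into a bounded centered part and a centered remainder of arbitrarily small variance. This gives two facts.

(i) If $\|H\|=O(1)$ and $\|H\|_F^2\asymp m$, then $|Hb|^2/\|H\|_F^2\to_p1$. Indeed, the quadratic form in the bounded parts has variance $O(m)$.

(ii) The variables $(w'b)^2$, $|w|=1$, are uniformly integrable.

Take $H=G_y'G_x$, so that $\|H\|_F^2=\operatorname{tr}(C_xC_y)$. By (ii),

$$P\Big(\max_i(Hb)_i^2>\epsilon m\Big)\le\frac{\|H\|_F^2}{\epsilon m}\sup_{|w|=1}E\Big[(w'b)^2;\ (w'b)^2>\frac{\epsilon m}{\|H\|^2}\Big]\to0 .$$

Lindeberg's theorem, conditionally on $b$, gives $a'Hb/|Hb|\Rightarrow N(0,1)$. Applying (i) to $H$, $G_x$ and $G_y$ gives $\sqrt{m/v}\,R\Rightarrow N(0,1)$. Since $v$ is bounded, $R\to_p0$. ∎

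**Lemma 2.** Let the innovations be Gaussian.

(a) $P(|t|\le z)\to0$ as $v\to\infty$, uniformly over designs and covariance matrices.

(b) Suppose $C_x=C_y=C$, $m\to\infty$ and $v=O(1)$. Remove the $J=\lceil m^{2/3}\rceil$ leading eigendirections of $C$ from the residual space, and let $v^*$ be the resulting value of $v$. Then $P(|t|>z)\ge P(\sqrt{v^*}|N|>z)-o(1)$.

(c) If $C_x=C_y=C$, $m\to\infty$ and size is controlled, then for each $\epsilon>0$ all but $o(m)$ eigenvalues of $mC/\operatorname{tr}C$ lie in $[1-\epsilon,1+\epsilon]$.

*Proof.* (a) Put $\xi=Q'y$ and $\eta=Q'x$. Then $\xi'\eta=N(\eta'C_y\eta)^{1/2}$, with $N$ independent of $\eta$. The variable $W=\eta'C_y\eta/\operatorname{tr}(C_xC_y)$ is a convex combination of independent $\chi_1^2$ variables. If the weights are $w_i$, then

$$P(W\le\epsilon)\le e\prod_i(1+2w_i/\epsilon)^{-1/2}\le e(1+2/\epsilon)^{-1/2}.$$

Moreover $t^2\ge vN^2W/(2U_1U_2)$, where $U_1=|\xi|^2/\operatorname{tr}C_y$ and $U_2=|\eta|^2/\operatorname{tr}C_x$ have mean one. This proves (a).

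(b) Scale $C$ to have trace $m$, with eigenvalues $c_1\ge\dots\ge c_m$. Both $U_i$ have variance $2v/m\to0$, and $R\to_p0$. Therefore

$$t=(1+o_p(1))\,N\Big(m^{-1}\sum_ic_i^2b_i^2\Big)^{1/2},$$

with $b_i$ standard normal and independent of $N$. Discard the terms with $i\le J$. Since $c_J\le m/J$, the remaining average has variance at most $2mv/J^2\to0$. Since $\sum_{i\le J}c_i\le\sqrt{Jmv}=o(m)$, its mean is $v^*+o(1)$.

(c) By (a), $v$ is bounded. By (b) and $v^*\ge1$, we get $v^*\to1$. Hence $\sum_{i>J}(c_i-1)^2=o(m)$. ∎

**Proof of Proposition 1.** Let $\sigma_1\ge\dots\ge\sigma_T$ be the eigenvalues of $\Sigma_\phi$. For $2K<T$, put $S_k=\sum_{j=K+1}^{T-K}\sigma_j^k$. We first show that every design satisfies

$$v\ge\frac{m}{K+S_1^2/S_2}.\tag{A2}$$

The eigenvalues of $C_\phi$ satisfy $\sigma_i\ge c_i\ge\sigma_{i+K}$. Take $a=\operatorname{tr}C_\phi/\operatorname{tr}C_\phi^2$. For $K<j\le T-K$, match $\sigma_j$ with $c_{j-K}$ if $a\sigma_j>1$, and with $c_j$ otherwise. The matched indices are distinct, and each matched $ac_i$ is at least as far from 1 as $a\sigma_j$. Thus

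$$m-\frac mv=\sum_i(ac_i-1)^2\ge\sum_{j=K+1}^{T-K}(a\sigma_j-1)^2\ge T-2K-\frac{S_1^2}{S_2},$$

which is (A2).

(a) By (A1), the $\sigma_j$ interlace the ordered values $f_\phi(\lambda_j)$, with a shift of at most two places. As $f_\phi$ is monotone, $S_k/T\to I_k$ for $\kappa<1/2$, except when $\phi=1$ and $\kappa=0$. In that case $S_2/T\to\infty$ and $S_1\le\sqrt{\epsilon TS_2}+O_\epsilon(T)$ for every $\epsilon>0$, so $S_1^2/(TS_2)\to0$.

Thus $\liminf v\ge V_\phi(\kappa)$ in all cases, the case $\kappa=1/2$ being trivial. The same bound holds for $v^*$, because $J=o(T)$. Now apply Lemma 2(a) along subsequences where $v\to\infty$, and Lemma 2(b) along those where $v$ is bounded.

(b) Start with $K=\lfloor\kappa(T-1)\rfloor$ and $c=S_2/S_1\in[\sigma_{T-K},\sigma_{K+1}]$. Keep the eigenvectors numbered $K+1,\dots,T-K$. For each $j\le K$, also keep a unit combination $w$ of eigenvectors $j$ and $T+1-j$ with $w'\Sigma_\phi w=c$.

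On the span of these vectors, the eigenvalues are $\sigma_{K+1},\dots,\sigma_{T-K}$ and $K$ copies of $c$. They stay in a compact subset of $(0,\infty)$, and (A2) is an equality. Intersect the span with $\mathcal D_T^\perp$. By interlacing, the traces change by $O(1)$, so $v\to V_\phi(\kappa)$. Lemma 1 finishes the proof. ∎

For the remaining lower bounds, fix a subsequence on which $m/T\to d>0$. Call $g$ *negligible* if, for each $\epsilon>0$, all but $o(T)$ eigenvalues of $Q'[g]Q$ lie in $[-\epsilon,\epsilon]$. By Weyl's inequalities, the negligible functions form a vector space, and perturbations of bounded rank do not affect the property. The constant 1 is not negligible.

**Lemma 3.** Let $\Delta$ be a polynomial that is positive on $(-1,1)$. If $p(\cos\lambda)/\Delta(\cos\lambda)$ is negligible for all $p$ in a hyperplane of $\mathcal P_r$, then $d\le\delta_r$.

*Proof.* Let $\nu$ be the law of $\cos\lambda$ for $\lambda$ uniform on $(0,\pi)$. Let $g$ be one of the stated negligible functions, with numerator $p$. The residual space has a subspace of dimension $m-o(T)$ on which $w'[g]w\ge-\epsilon|w|^2$. This subspace meets the span of $\{e_j:g(\lambda_j)<-\epsilon\}$ only at zero. Counting dimensions and letting $\epsilon\to0$ gives

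$$d\le\nu\{p\ge0\}.\tag{A3}$$

Write the hyperplane as $\ker L$ and put $n=\lceil r/2\rceil$. For a nonzero $h\in\mathcal P_{n-1}$ we cannot have $L(h^2)=0$, since $p=-h^2$ would contradict (A3). After rescaling, we may assume that $L(h^2)>0$ for all such $h$ and that $L(1)=1$.

Let $P$ be the monic polynomial of degree $n$ with $L(Ph)=0$ for all $h\in\mathcal P_{n-1}$. Its zeros $s_1<\dots<s_n$ are real and simple. Otherwise $P=((s-a)^2+b^2)h$ for some real $a,b$, and then $L(Ph)>0$. The $n+1$ polynomials

$$\frac{P^2}{s_1-s},\qquad\frac{P^2}{(s-s_i)(s_{i+1}-s)}\quad(1\le i<n),\qquad\frac{P^2}{s-s_n}$$

lie in $\ker L$ and are positive on disjoint intervals. Hence (A3) gives $d\le1/(n+1)$.

For $r=2$, consider instead

$$p_1=(s+1)(s-\tfrac13),\qquad p_2=(s-1)(s+\tfrac13),\qquad p_3=\tfrac23-2s^2 .$$

Each has $\nu\{p_i\ge0\}=\delta_2$, because $2\arcsin(1/\sqrt3)=\arccos(1/3)$. They sum to zero, so $L(p_i)\ge0$ for some $i$. Apply (A3) to $p_i-L(p_i)$. ∎

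An *$(r,d)$-rule* is a nonempty random set $S\subset(0,\pi)$ of bounded size with the following two properties.

1. There is a nonrandom linear functional $L$ such that, almost surely, some positive weights satisfy $\sum_{\lambda\in S}w_\lambda p(\cos\lambda)=L(p)$ for all $p\in\mathcal P_r$.
2. For every interval $J$, $E\#(S\cap J)\le|J|/(\pi d)$.

Appendix B constructs $(r,d_r)$-rules with the constants stated in Proposition 2.

**Lemma 4.** Given an $(r,d)$-rule and $\Delta\in\mathcal P_r$ positive on $(-1,1)$, there are $T\times m$ matrices $Q$ with orthonormal columns and $\liminf m/T\ge d$ such that, for all $p\in\mathcal P_r$,

$$\left\|Q'\Big[\frac{p(\cos\cdot)}{\Delta(\cos\cdot)}\Big]Q-\frac{L(p)}{L(\Delta)}I\right\|\to0 .$$

*Proof.* Fix a basis of $\mathcal P_r$ and $\epsilon>0$. Choose $\eta>0$ with $P(S\subset[\eta,\pi-\eta])>1-\epsilon$. Divide $(0,\pi)$ into finitely many equal cells. Make them so short that each basis ratio $p/\Delta$ varies by at most $\epsilon$ on every cell meeting $[\eta,\pi-\eta]$.

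Draw $\lfloor(1-\epsilon)dT\rfloor$ independent copies of $S$. By the law of large numbers, for large $T$ there is a realization with two properties. Every cell receives fewer nodes than it has frequencies $\lambda_j$, and at least $(1-3\epsilon)dT$ copies lie in $[\eta,\pi-\eta]$.

Fix this realization, and give each node $\lambda$ its own frequency $\lambda_{j(\lambda)}$ in the same cell. From each copy lying in $[\eta,\pi-\eta]$, form the unit vector

$$\sum_{\lambda\in S}\left(\frac{w_\lambda\Delta(\cos\lambda)}{L(\Delta)}\right)^{1/2}e_{j(\lambda)} .$$

These vectors involve disjoint sets of the $e_j$. They are therefore orthonormal and make each matrix in the lemma diagonal. For the basis polynomials, the diagonal entries are within $\epsilon$ of $L(p)/L(\Delta)$. Let $\epsilon\to0$ slowly with $T$. ∎

**Proof of Proposition 2.** Put $\Delta(s)=\prod_{\phi\in\Phi}(1+\phi^2-2\phi s)$. Its zeros are distinct. By partial fractions, the functions $1$ and $f_\phi$, $\phi\in\Phi$, form a basis of $\{p(\cos\lambda)/\Delta(\cos\lambda):p\in\mathcal P_r\}$.

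(a) Suppose $m/T\to d>0$ along a subsequence. By Lemma 2(c), all but $o(T)$ eigenvalues of $C_\phi$ lie within a factor $1\pm\epsilon$ of their average. That average is bounded, since the median eigenvalue is at most $\sigma_{\lfloor m/2\rfloor}=O(1)$. Pass to a further subsequence on which it converges to some $c_\phi$ for every $\phi\in\Phi$. By (A1), the $r$ functions $f_\phi-c_\phi$ are negligible. They span a hyperplane, so Lemma 3 applies.

(b) Take the subspace from Lemma 4. Intersect it with $\mathcal D_T^\perp$ and with the kernels of the matrices in (A1), losing at most $k_0+2r$ dimensions. With this residual space, each $C_\phi$ is within $o(1)$ in operator norm of a fixed positive multiple of $I$. Hence $v\to1$, and Lemma 1 applies.

For an infinite set of roots, use (a) and $\delta_r\to0$. For the converse, take the $m+k_0+2$ vectors $e_j$ with frequencies nearest to $\pi/2$. Choose an $m$-dimensional subspace of their span that is orthogonal to $\mathcal D_T$ and to the range of $\Sigma_1-[f_1]$. For each $\phi$, the eigenvalues of $C_\phi$ stay in a compact subset of $(0,\infty)$. Also, $C_\phi$ equals $f_\phi(\pi/2)I+o(1)$ up to a matrix of rank at most two. Again $v\to1$, and Lemma 1 applies. ∎

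**Proof of Proposition 3.** (a) Let $\Pi$ project onto $e_1,\dots,e_{k+1}$. By (A1), $\Sigma_\phi\succeq f_\phi(\lambda_{k+1})\Pi$ for $0<\phi\le1$. The range of $\Pi$ contains a nonzero vector of the residual space, so $\operatorname{tr}(Q'\Pi Q)^2\ge1$. Therefore

$$\operatorname{tr}(C_1C_\phi)\ge f_1(\lambda_{k+1})f_\phi(\lambda_{k+1}).$$

Since $\operatorname{tr}C_1\le T(T+1)/2$ and $\operatorname{tr}C_\phi\le T/(1-\phi^2)$,

$$\liminf v\ge\frac{2(1+\phi)}{\pi^2(k+1)^2(1-\phi)} .$$

Take $\phi$ close to one and use Lemma 2(a).

(b) By symmetry, let $x$ be the integrated series. Put $k=\lfloor\min(\bar K_T-k_0,\sqrt T)\rfloor$ and $\tau=k^{-1/4}$. Let $\mathcal U$ be spanned by $\mathcal D_T$ and the $k$ leading eigenvectors of $\Sigma_1$. Choose a unit vector $g\perp\mathcal D_T$ in the span of the first $k_0+1$ of them. By (A1),

$$g'\Sigma_1g\asymp T^2,\qquad E|P_{\mathcal U^\perp}u_x|^2=O(T^2/k),$$

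where $P_{\mathcal U^\perp}$ is the orthogonal projection. The coefficients of $g'u_x$ on the innovations are at most $\sqrt T$ in absolute value. Thus $g'u_x$, standardized, is asymptotically normal, and $|g'u_x|/T$ is bounded away from zero in probability.

For a vector $h_0$ with independent fair entries $\pm T^{-1/2}$,

$$E\Big\{|P_{\mathcal U}h_0|^2+\sum_{1\le l\le\sqrt T}\Big(\sum_th_{0t}h_{0,t+l}\Big)^2\Big\}=O(T^{-1/2}).$$

Fix signs for which the expression in braces obeys this bound. Then $h_0'\Sigma_\phi h_0\to1/(1-\phi^2)$ for every $|\phi|<1$. Let $h$ be the normalized projection of $h_0$ on $\mathcal U^\perp$, so that $|h-h_0|\to0$.

Take as residual space the sum of $\mathcal U^\perp\cap h^\perp$ and the line through $q=\tau g+\sqrt{1-\tau^2}\,h$. This space is orthogonal to $\mathcal D_T$, and $K=\dim\mathcal U\in[k,k+k_0]$. Furthermore,

$$Mx=\tau(g'u_x)\,q+O_p(T/\sqrt k).$$

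The first term dominates. Hence $w=Mx/|Mx|$ is within $o_p(1)$ of $\pm h_0$, with a sign that depends only on $x$.

By independence and $\|\Sigma_\phi\|=O(1)$, we have $w'u_y=\pm h_0'u_y+o_p(1)$. The coefficients of $h_0'u_y$ on the innovations are $O(T^{-1/2})$, so $w'u_y\Rightarrow N(0,1/(1-\phi^2))$. By fact (i) in Lemma 1, the residual variance $\hat\sigma^2$ converges to $1/(1-\phi^2)$. Thus $t=w'u_y/\hat\sigma\Rightarrow N(0,1)$.

Replacing $y$ by $y+\gamma_Tx$ adds $\gamma_T|Mx|/\hat\sigma$ to $t$. Since $|Mx|$ has exact order $\tau T$ in probability, the power claim follows. ∎

**Proof of Proposition 4.** For (c), apply Lemma 4 with $\Delta=1$, and add to the design $\mathcal D_T$ and dummies for the first and last $q$ dates. Then apply Lemma 1.

For (a) and (b), suppose $m/T\to d>0$ along a subsequence. By separability, we may assume that $m^{-1}\operatorname{tr}(Q'[g]Q)^2$ converges for every $g\in C[0,\pi]$. Such a $g$ is negligible exactly when this limit is zero. The negligible functions therefore form a closed subspace $\mathcal N$ of $C[0,\pi]$, which does not change on passing to further subsequences.

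*Step 1: $\mathcal N$ has infinite codimension.* Suppose its codimension is $k<\infty$. Write 1 as a finite sum of continuous functions, each supported in an interval of length $\epsilon$. Modulo $\mathcal N$, the constant 1 equals a linear combination $g$ of at most $k$ of them. The rank of $Q'[g]Q$ is at most $k\epsilon T/\pi+O(1)$, yet all but $o(T)$ of its eigenvalues are near 1. Hence $d\le k\epsilon/\pi$ for every $\epsilon>0$, a contradiction.

*Step 2: for each spectral density $f$ in the class, $f-cf_\rho\in\mathcal N$ for some $c>0$ and $|\rho|<1$.* Let $\Sigma$ be the error covariance matrix and $C=Q'\Sigma Q$. It differs from $Q'[f]Q$ by a matrix of bounded rank. For ARMA(1,1) errors with $\phi\ne0$, this follows from (A1), since $f=a+bf_\phi$ and $\Sigma=aI+b\Sigma_\phi$.

Lemma 1 gives $R\to_p0$ in Regression 1. Gaussian quadratic forms with bounded matrices have variance $O(T)$, so

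$$\hat\rho=\rho_T+o_p(1),\qquad\rho_T=\frac{\operatorname{tr}(MAM\Sigma)}{\operatorname{tr}(M\Sigma)} .$$

Also

$$1\pm\rho_T\ge\frac{\min f}{\max f}\cdot\frac1m\sum_{j\le m}(1-\cos\lambda_j),$$

which is bounded away from zero. Along a further subsequence, $\hat\rho\to_p\rho\in(-1,1)$.

The GLS statistic $t(\rho)$ for a fixed $\rho$ is (1), computed from $C_\rho^{-1/2}Q'y$ and $C_\rho^{-1/2}Q'x$. On compact subsets of $(-1,1)$, the derivative of $C_\rho^{-1}$ is bounded in operator norm, uniformly in $T$. Hence $X(\rho)=m^{-1/2}y'QC_\rho^{-1}Q'x$ has a derivative with bounded second moment, and

$$E\sup_{|\rho'-\rho|\le\epsilon}|X(\rho')-X(\rho)|=O(\epsilon).$$

On the same interval, the norms in the cosine change by factors $1+O(\epsilon)$. It follows that $t(\hat\rho)-t(\rho)\to_p0$. For Regression 1, simply take $\rho=0$.

Lemma 1 applies to $t(\rho)$, with both covariance matrices equal to $B=C_\rho^{-1/2}CC_\rho^{-1/2}$. Size control forces $v\to1$. Along a further subsequence, therefore, $\|B-cI\|_F^2=o(m)$ for some $c>0$. Hence $\|C-cC_\rho\|_F^2=o(m)$, which proves the claim.

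*Step 3: no finite-dimensional space $\mathcal F\subset C[0,\pi]$ has $f_\rho\in\mathcal F+\mathcal N$ for uncountably many $\rho\in(-1,1)$.* The space $\mathcal F+\mathcal N$ is closed. A continuous linear functional annihilating it is analytic in $\rho$ when evaluated at $f_\rho$, so it would vanish at every $f_\rho$. Because

$$(1-\rho^2)f_\rho(\lambda)=1+2\sum_{k\ge1}\rho^k\cos k\lambda,$$

it would vanish identically. Then $\mathcal F+\mathcal N=C[0,\pi]$, contrary to Step 1.

*Step 4.* In (a), let $\mathcal F$ be the cosine polynomials of degree at most $q$. In (b), let $\mathcal F=\operatorname{span}\{1,f_\phi\}$ for any nonzero $\phi\in(-1,1)$. By the Fejér–Riesz theorem, every strictly positive member of $\mathcal F$ is, up to scale, a spectral density in the class.

Suppose that $1$ and some $g\in\mathcal F$ are linearly independent modulo $\mathcal N$. For small $\epsilon$, the densities $1+\epsilon g$ lie on distinct rays modulo $\mathcal N$. Step 2 then gives uncountably many $\rho$ with $f_\rho\in\mathcal F+\mathcal N$, contradicting Step 3. Thus $\mathcal F\cap\mathcal N$ is a hyperplane of $\mathcal F$ that does not contain 1.

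In (a), Lemma 3 with $\Delta=1$ gives $d\le\delta_q$. In (b), every $f_\phi$ belongs to $\operatorname{span}\{1\}+\mathcal N$, which contradicts Step 3. ∎

## Appendix B: Supplementary results on quadrature rules

**A rule with $d=1/(r+1)$.** Rotate $r+1$ equally spaced points on the circle by a uniform angle, and fold them onto $(0,\pi)$. Equal weights integrate cosine polynomials of degree at most $r$ exactly. The expected density of nodes is $(r+1)/\pi$. For $r=1$ this gives $d_1=1/2$.

**A rule with $r=2$ and $d=\delta_2$.** Work with $s=\cos\lambda$, and put $h=1/3$ and $\delta=\delta_2$. Let $L(1)=1$, $L(s)=0$ and $L(s^2)=h$.

Let $\nu_1$ be $\nu$ restricted to $(h,\sqrt h)$. Let $\nu_2$ be $\nu$ restricted to $(\sqrt h,1)$, minus the image of $\nu_1$ under $b\mapsto h/b$. This map is a reflection in $\log b$, and the density of $\nu$ in that coordinate is increasing. Hence $\nu_2\ge0$. The masses of $\nu_1$ and $\nu_2$ are $(3\delta-1)/2$ and $1-2\delta=\nu(-h,h)$. Draw the nodes as follows, using normalized measures.

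- With probability $(3\delta-1)/\delta$, draw $b$ from $\nu_1$ and use $\pm\{b,-h/b\}$ with a fair sign. The weights are $h/(h+b^2)$ and $b^2/(h+b^2)$.
- Otherwise, draw $b$ from $\nu_2$ and $c$ from $\nu$ restricted to $(-h,h)$, and use $\{-b,c,b\}$. The weights are

$$\frac{h+bc}{2b(b+c)},\qquad\frac{b^2-h}{b^2-c^2},\qquad\frac{h-bc}{2b(b-c)} .$$

All weights are positive and reproduce $L$. The expected counting measure is exactly $\nu/\delta$.

**Rules with $d=(2-o(1))/r$.** We use Clark's (1972) measures for a finite Blaschke product. Fixed zeros make the rule exact, and a few random zeros spread its nodes evenly.

For $|a|<1$, let $b_a(\zeta)=(\zeta-a)/(1-\bar a\zeta)$. The argument of $b_a(e^{i\lambda})$ has derivative $(1-|a|^2)/|e^{i\lambda}-a|^2$.

Fix $0<\epsilon<1/4$ and put $\ell=\lceil(r+2)/(1-2\epsilon)\rceil$. Among the points $\epsilon^{1/\ell}e^{2\pi ij/\ell}$, take those with argument in $[2\epsilon,\pi-2\epsilon]$, together with their conjugates. Call this set $\mathcal A$. Its size is $2n\ge\ell(1-4\epsilon/\pi)-2\ge r$.

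Let $\alpha_1,\dots,\alpha_k$ be independent and uniform on $[-1/2,1/2]$, where $k$ is odd and will depend only on $\epsilon$. Define

$$G(\zeta)=\zeta\prod_{a\in\mathcal A}b_a(\zeta)\prod_{i=1}^kb_{\alpha_i}(\zeta),\qquad S=\{\lambda\in(0,\pi):G(e^{i\lambda})=-1\}.$$

Then $G$ has real coefficients and $G(\pm1)=1$. Let $\Gamma(\lambda)$ be the continuous, increasing argument of $G(e^{i\lambda})$, with $\Gamma(0)=0$.

*Exactness.* The solutions $\zeta=e^{i\lambda}$ of $G=-1$ are simple and occur in conjugate pairs. Put $\omega_\zeta=1/\Gamma'(\lambda)>0$. Then

$$\frac{1-G(u)}{1+G(u)}=\sum_\zeta\omega_\zeta\frac{\zeta+u}{\zeta-u}.$$

Indeed, the two sides have the same poles and residues and are bounded at infinity. Their difference is a constant that is imaginary on the circle and real at zero.

Evaluating at $u=0$ and at $u=a\in\mathcal A$, and taking conjugates, gives

$$\sum_\zeta\omega_\zeta=1,\qquad\sum_\zeta\frac{\omega_\zeta}{\zeta-a}=0,\qquad\sum_\zeta\frac{\omega_\zeta\,\zeta}{1-\bar a\zeta}=0 .$$

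For $p\in\mathcal P_{2n}$ and $|\zeta|=1$,

$$\frac{p((\zeta+\zeta^{-1})/2)}{\prod_{a\in\mathcal A}|\zeta-a|^2}=\frac{\zeta^{2n}p((\zeta+\zeta^{-1})/2)}{\prod_{a\in\mathcal A}(\zeta-a)(1-\bar a\zeta)} .$$

The numerator on the right has degree at most $4n$, and the denominator has $4n$ simple zeros. The ratio is therefore a nonrandom linear combination of $1$, $1/(\zeta-a)$ and $\zeta/(1-\bar a\zeta)$, for $a\in\mathcal A$. Its $\omega$-weighted sum is a nonrandom linear functional of $p$. Property 1 follows, with weights $2\omega_\zeta/\prod_a|\zeta-a|^2$.

*The derivative of $\Gamma$.* The product of $b_a$ over all $\ell$ equally spaced points is $(\zeta^\ell-\epsilon)/(1-\epsilon\zeta^\ell)$. Each random factor contributes at most 3 to $\Gamma'$. Hence, everywhere,

$$\Gamma'\le B_1:=1+3k+\ell\,\frac{1+\epsilon}{1-\epsilon}.$$

On the edge intervals $[0,\epsilon]$ and $[\pi-\epsilon,\pi]$, each $a\in\mathcal A$ is at distance at least $\sin\epsilon$ from $e^{i\lambda}$. There,

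$$\Gamma'\le B_2:=1+3k+\frac{2\log(1/\epsilon)}{\sin^2\epsilon},$$

which does not depend on $r$.

*The distribution of $\Gamma(\lambda)$.* The argument of $b_\alpha(e^{i\lambda})$ lies in $(0,\pi)$. Its derivative in $\alpha$ is $2\sin\lambda/|e^{i\lambda}-\alpha|^2\ge(8/9)\sin\lambda$. Each random summand of $\Gamma(\lambda)$ thus has density at most $9/(8\sin\lambda)$, and so does $\Gamma(\lambda)$ modulo $2\pi$.

For $\lambda\in[\epsilon,\pi-\epsilon]$, this bound is at most $D=9/(8\sin\epsilon)$. A density on the circle bounded by $D$ gives mass at most $1/2$ to any set of length $1/(2D)$. Its nonconstant Fourier coefficients therefore have modulus at most $\theta=\{1+\cos(1/(4D))\}/2<1$. By Parseval's identity, their squared moduli sum to at most $2\pi D$. Consequently $\Gamma(\lambda)$ modulo $2\pi$ has density at most

$$\frac{1+2\pi D\,\theta^{k-2}}{2\pi}.$$

Choose $k$ so that this is at most $(1+\epsilon)/(2\pi)$.

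*The density of nodes.* Consider a sufficiently short interval $[\lambda,\lambda+\eta]$ on which $\Gamma'\le B$. It contains at most one node. It contains one only if $\Gamma(\lambda)$ modulo $2\pi$ lies in $[\pi-B\eta,\pi]$. On $[\epsilon,\pi-\epsilon]$, the expected density of nodes is therefore at most $(1+\epsilon)B_1/(2\pi)$.

Since $G(\pm1)=1$, no node is closer than $\min(\epsilon,\pi/B_2)$ to $0$ or $\pi$. On the rest of the edge intervals, the expected density is at most $9B_2/(8\sin\lambda)$, which is bounded independently of $r$.

For large $r$, property 2 thus holds with $d=2/\{(1+\epsilon)B_1\}$. For this value,

$$rd\to\frac{2(1-2\epsilon)(1-\epsilon)}{(1+\epsilon)^2}.$$

Let $\epsilon\to0$ slowly with $r$, and take for $d_r$ the best of the rules above. Then $\liminf rd_r\ge2$. Proposition 2(a) gives $d_r\le\delta_r$, so $rd_r\to2$. ∎

## References

Clark, D. N. (1972). 'One dimensional perturbations of restricted shifts', *Journal d'Analyse Mathématique*, Vol. 25.

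Conley, T. G. and Kelly, M. (2024). 'The standard errors of persistence', UCD Centre for Economic Research Working Paper 24/17.

Dutilleul, P. (1993). 'Modifying the t test for assessing the correlation between two spatial processes', *Biometrics*, Vol. 49.

Fan, K. and Pall, G. (1957). 'Imbedding conditions for Hermitian and normal matrices', *Canadian Journal of Mathematics*, Vol. 9.

García-Belmonte, L. and Ventosa-Santaulària, D. (2011). 'Spurious regression and lurking variables', *Statistics and Probability Letters*, Vol. 81.

Granger, C. W. J. and Newbold, P. (1974). 'Spurious regressions in econometrics', *Journal of Econometrics*, Vol. 2.

Knill, E., Laflamme, R. and Viola, L. (2000). 'Theory of quantum error correction for general noise', *Physical Review Letters*, Vol. 84.

Li, C.-K. and Poon, Y.-T. (2008). 'Quantum error correction and generalized numerical ranges', arXiv:0812.4772.

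Li, C.-K. and Sze, N.-S. (2008). 'Canonical forms, higher rank numerical ranges, totally isotropic subspaces, and matrix equations', *Proceedings of the American Mathematical Society*, Vol. 136.

McCallum, B. T. (2010). 'Is the spurious regression problem spurious?', *Economics Letters*, Vol. 107.

Phillips, P. C. B. (1986). 'Understanding spurious regressions in econometrics', *Journal of Econometrics*, Vol. 33.

Phillips, P. C. B. (1998). 'New tools for understanding spurious regressions', *Econometrica*, Vol. 66.

Wu, M., You, P. and Zou, N. (2016). 'On spurious regressions with trending variables', arXiv:1606.05049.

Yule, G. U. (1926). 'Why do we sometimes get nonsense-correlations between time-series?', *Journal of the Royal Statistical Society*, Vol. 89.
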